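# A weighted smoothing Newton method for sums of Euclidean norms, with a dimension-free iteration bound for facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|$, where the $n\times d$ blocks $A_i$ together have rank $n$. The smoothing Newton method of Qi and Zhou [*SIAM J. Optim.*, 11 (2000), pp. 389–410] converges globally, with no stated rate, and quadratically under a nonsingularity assumption. We give a smoothing Newton method that, in exact real arithmetic, certifies relative accuracy $\varepsilon$ in $O(\sqrt N\ln^9(3mN)\ln(3mN/\varepsilon))$ iterations. Here $N$ is the order of a *majorant*, an auxiliary family of matrices supplied with the problem. Order $\min\{m,n\}$ is always available, but $N$ can be far smaller. For Euclidean multifacility location, $N=n/d$ is the number of new facilities, so the iteration bound does not depend on the dimension. For Gaussian blocks with $d\le n$, we obtain $N=O((n/d)\ln 3m)$ with high probability. An additional projected Newton step gives primal iterates that converge Q-quadratically without regularity assumptions.

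**Key words.** sum of norms, smoothing Newton method, iteration complexity, leverage scores, Euclidean facilities location

**AMS subject classifications.** 90C25, 90C51, 90B85

## 1. Introduction

This paper concerns the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=b_i-A_i^Tx, \tag{1.1}$$

where $b_i\in\mathbb R^d$, $A_i\in\mathbb R^{n\times d}$, and $A=[A_1,\dots,A_m]$ has rank $n$. We assume $f^*>0$, since otherwise least squares solves (1.1). The classical instances are the Euclidean single facility location (ESFL) problem, the Euclidean multifacility location (EMFL) problem, and the Steiner minimal tree (SMT) problem with a fixed topology.

Quadratically convergent projected Newton methods go back to Overton [13] and Calamai and Conn [4]. Qi and Zhou [15] smoothed the optimality system of (1.1). They proved that the accumulation points of their iterates are optimal, and that convergence is quadratic if the limiting Jacobians are nonsingular [15, Theorems 4.6 and 4.8]. A related primal-dual method appears in [14], and Zhou, Toh, and Sun [19] obtained quadratic convergence without strict complementarity. These results do not bound the number of iterations needed for a given accuracy.

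Such bounds come from interior-point methods. Up to logarithmic factors, Xue and Ye [18] need $\sqrt m\ln(1/\varepsilon)$ linear systems. For $d=1$, the weighted path following of Lee and Sidford [10] replaces $m$ by $n$; see also [3], and see [16] for semidefinite programs. For general $d$, Manoj and Ovsiankin [12] obtained about $\sqrt n/\varepsilon$ linear systems and asked whether $\sqrt n\ln(1/\varepsilon)$ is possible. For the ESFL problem, Cohen et al. [5] gave a nearly linear time algorithm, so $\sqrt n$ is not always the right target.

We prove a high-accuracy bound that can lie well below both $\sqrt m$ and $\sqrt n$. Given a majorant of order $N$ (Definition 2.2), our method needs $\sqrt N\ln(1/\varepsilon)$ iterations up to powers of $\ln(3mN)$ (Theorem 4.3). The trivial majorant gives the bound asked for in [12]. For the EMFL problem and for Gaussian blocks, we gain a further factor $\sqrt d$, up to logarithms. Theorem 4.5 shows that quadratic convergence can be retained with no nonsingularity assumption. Unlike the local result of [15], it concerns only the primal variables.

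The framework of adaptive weights, a mixed norm, and an exponential potential is that of [10, 3]. There the weights are leverage scores, whose sum is $n$. To go lower we use a fact exploited in [5] for one facility: the Hessian of a smoothed norm is a multiple of the identity minus a rank-one matrix. We compute scores with and without the rank-one parts and take their *differences*, which sum to at most $2N$. The main work is to prove that weights built from these differences are stable. For this purpose each norm receives two weights, which enter its smoothing parameter in the ratio $2:1$.

Section 2 treats duality and majorants. Section 3 defines the smoothing and proves the stability of the weights. Section 4 contains the method and its analysis, section 5 the applications, and section 6 some concluding remarks.

As to notation, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. An *array* is an element of $\mathbb R^{m\times2}$. Functions, products, quotients, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ apply to arrays entrywise. A vector in $\mathbb R^m$ is identified with the array having two copies of it as columns. A dot denotes the derivative along a curve. Arithmetic operations, roots, exponentials, and logarithms are exact.

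## 2. Some preliminaries

Since $A$ has rank $n$, the level sets of $f$ are bounded and the solution set $X^*$ is nonempty. Let $Y=\{y\in\mathbb R^{md}:Ay=0,\ \|y_i\|\le1\text{ for all }i\}$. For every $x$ and every $y\in Y$,

$$f(x)-b^Ty=\sum_i\big(\|r_i(x)\|-r_i(x)^Ty_i\big), \tag{2.1}$$

and each summand is nonnegative. Moreover, $\max_{y\in Y}b^Ty=f^*$; see [1].

For $Z\subseteq\{1,\dots,m\}$, put $\mathcal A_Z=\{x:r_i(x)=0\text{ for }i\in Z\}$ and $X_Z^*=X^*\cap\mathcal A_Z$. The following growth property is of a known type; compare [20].

**Lemma 2.1.** *If $X_Z^*\ne\emptyset$, then on each bounded subset of $\mathcal A_Z$ the function $f(x)-f^*$ is at least a positive multiple of $\operatorname{dist}(x,X_Z^*)^2$.*

*Proof.* Take $y^*\in Y$ with $b^Ty^*=f^*$. If $\|y_i^*\|<1$, let $\mathcal R_i=\{0\}$; then $\|r\|-r^Ty_i^*\ge(1-\|y_i^*\|)\|r\|$. Otherwise let $\mathcal R_i=\mathbb R_+y_i^*$; then

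$$\operatorname{dist}(r,\mathcal R_i)^2\le\big\|r-\|r\|y_i^*\big\|^2=2\|r\|(\|r\|-r^Ty_i^*).$$

By (2.1), $X_Z^*=\{x\in\mathcal A_Z:r_i(x)\in\mathcal R_i\text{ for all }i\}$. These constraints are polyhedral. Hoffman's theorem [8] therefore bounds $\operatorname{dist}(x,X_Z^*)$ on $\mathcal A_Z$ by a multiple of $\sum_i\operatorname{dist}(r_i(x),\mathcal R_i)$. Now apply (2.1). ∎

**Definition 2.2.** *Matrices $C_1,\dots,C_m$ with $N$ rows form a* majorant of order $N$ *if $[C_1,\dots,C_m]$ has rank $N$ and, for all $c_1,\dots,c_m>0$ and all $i$,*

$$\Big\|A_i^T\Big(\sum_lc_lA_lA_l^T\Big)^{-1}A_i\Big\|\le\operatorname{tr}\,C_i^T\Big(\sum_lc_lC_lC_l^T\Big)^{-1}C_i. \tag{2.2}$$

The left side is a spectral norm and the right side is a trace, which is why $N<n$ is possible. Replacing each $C_i$ by $C_i\otimes I_j$ multiplies both the order and the right side by $j$.

**Proposition 2.3.**

(i) *Every instance has a majorant of order $\min\{m,n\}$.*

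(ii) *If $A_i=(C_i\otimes I_p)V_i$, where each $V_i$ is invertible with condition number at most $\chi$, then there is a majorant of order $\lceil\chi^2\rceil n/p$.*

(iii) *If $m'$ arbitrary terms are appended to an instance with a majorant of order $N$, the new instance has a majorant of order $N+m'$.*

*Proof.* (i) Take $C_i=A_i$, or let $C_i$ be the $i$th unit vector of $\mathbb R^m$. The second choice works because the left side of (2.2) never exceeds $1/c_i$.

(ii) Rescale $C_i$ and $V_i$ so that $I\preceq V_iV_i^T\preceq\chi^2I$. Then $\sum c_lA_lA_l^T\succeq(\sum c_lC_lC_l^T)\otimes I_p$, so (2.2) holds with an extra factor $\chi^2$ on the right. Use $C_i\otimes I_{\lceil\chi^2\rceil}$.

(iii) Add $m'$ zero rows to the old $C_i$, and assign the new unit vectors to the new terms. For an old term, the left side of (2.2) can only decrease. ∎

From now on a majorant of order $N$ is given. Set

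$$\ell=\ln(3mN),\qquad\alpha=\theta/\ell,\qquad\beta=\theta\alpha,\qquad\eta=\beta^9/\sqrt N, \tag{2.3}$$

where $\theta>0$ is a sufficiently small absolute constant. Through Proposition 4.2, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $\theta$. Thus any term $O(\beta)$ is as small a fraction of $\alpha$ as we wish. Also $\alpha\ln(mN/\beta)\le\theta+2\alpha\ln(1/\alpha)$ is as small as we wish.

## 3. Smooth approximations to the norms and their weights

For $t>0$ and $r\in\mathbb R^d$, define

$$\rho=\tfrac12\big(t+\sqrt{t^2+4\|r\|^2}\big),\qquad\phi(t,r)=\rho-\tfrac t2\ln\rho,\qquad y=r/\rho,\qquad s=1-\|y\|^2=t/\rho.$$

Up to normalization, $\phi$ is the smoothing used in [5]. Define $J(y)h=(h\otimes y-y\otimes h)/\sqrt2$. Then $J$ is linear in $y$, and $J(y)^TJ(y)=\|y\|^2I-yy^T$. Differentiation gives $\nabla_r\phi=y$ and

$$H:=\nabla_r^2\phi=\frac{sI+2J(y)^TJ(y)}{\rho(2-s)},\qquad H^{-1}=\rho\Big(I+\frac{2yy^T}s\Big). \tag{3.1}$$

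**Proposition 3.1.** *Along a smooth curve $(t,r)$, put $\bar u=\dot t/t$, $\xi=\dot\rho/\rho$, $\nu=(\dot r^TH\dot r/t)^{1/2}$, and $\vartheta=\|\dot y\|/\sqrt s$. Then*

(i) *$r^THr\le t$, $\ \dot y=H(\dot r-\bar ur)$, and $\vartheta\le\nu+|\bar u|$;*

(ii) *$|\xi-\frac s{2-s}\bar u|\le2\nu$;*

(iii) *$\dot r^T\dot y=\rho\|\dot y\|^2-\frac t2\xi(\bar u-\xi)$;*

(iv) *$\pm\dot H\preceq O(\nu+|\bar u|)H$.*

*Proof.* We have $Hr=sy/(2-s)$, so $r^THr\le t$. Differentiating $\rho^2-t\rho=\|r\|^2$ gives $\xi=\frac s{2-s}\bar u+2r^TH\dot r/t$. This yields (ii) and the formula for $\dot y$. The bound on $\vartheta$ follows from $\rho\|\dot y\|^2\le\dot y^TH^{-1}\dot y\le t(\nu+|\bar u|)^2$.

For (iii), use $\dot r=\rho(\dot y+\xi y)$ and $-2y^T\dot y=\dot s=s(\bar u-\xi)$.

For (iv), the logarithmic derivatives of $\rho$, $s$, and $2-s$ are $O(\nu+|\bar u|)$. The derivative of $\|J(y)h\|^2$ has modulus at most $2\|J(y)h\|\|\dot y\|\|h\|\le\vartheta(s\|h\|^2+\|J(y)h\|^2)$. ∎

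For a positive vector $t\in\mathbb R^m$, let $f_t(x)=\sum_i\phi(t_i,r_i(x))$. A subscript $i$ marks the quantities above for the $i$th term. Then $\nabla f_t=-Ay$ and $\nabla^2f_t=\sum A_iH_iA_i^T\succ0$. The coercive function $f_t$ has a unique minimizer, called the *center*. It depends smoothly on $t$ by the implicit function theorem.

**Proposition 3.2.**

(i) *Along a smooth curve of centers, $\sum t_i\nu_i^2\le\sum t_i\bar u_i^2$ and $\sum t_i\xi_i(\bar u_i-\xi_i)\ge0$.*

(ii) *At the centers for $t$ and $t'$, we have $t_i\rho_i'/\rho_i\le\sum_l(t_l+t_l')$ for each $i$.*

*Proof.* (i) We have $\sum\dot r_i^T\dot y_i=-\dot x^TA\dot y=0$. Proposition 3.1(i) turns this into $\sum t_i\nu_i^2=\sum\bar u_ir_i^TH_i\dot r_i\le\sum t_i|\bar u_i|\nu_i$, which gives the first inequality. Proposition 3.1(iii) gives the second.

(ii) We use the standard monotonicity argument for central paths:

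$$0=2\sum(r_i-r_i')^T(y_i-y_i')=\sum(\rho_i+\rho_i')\|y_i-y_i'\|^2-\sum(\rho_i-\rho_i')(s_i-s_i').$$

Hence $\sum\rho_i's_i\le\sum(t_i+t_i')$. Finally, $s_i=t_i/\rho_i$. ∎

We now define the weights. A *state* is a tuple $(x,w,\mu,z)$, where $\mu>0$ and $w,z$ are positive arrays. It determines

$$t_i=\mu(2w_{i1}+w_{i2}),\qquad a_{i1}=\frac{\mu w_{i1}}{\rho_i^2},\qquad a_{i2}=\frac{\beta^3}{\rho_i},\qquad c=a^{1-\alpha}z^\alpha. \tag{3.2}$$

In the algorithm, $z$ will be a running geometric mean of $a$. Put

$$B_{i1}=\sqrt{c_{i1}}A_i^T,\qquad B_{i2}=\sqrt{c_{i2}}J(y_i)A_i^T,\qquad\gamma_i=\sqrt{c_{i2}}A_iy_i.$$

Stack $B_{i1},B_{i2}$ into $B_i$, stack the $B_i$ into $B$, and let $\Gamma=[\gamma_1,\dots,\gamma_m]$. The matrices

$$M=B^TB,\qquad K=M+\Gamma\Gamma^T=\sum_i(c_{i1}+c_{i2}\|y_i\|^2)A_iA_i^T,\qquad L=\sum_i(c_{i1}+c_{i2})C_iC_i^T$$

are positive definite. Define the nonnegative arrays

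$$q_{ij}=\operatorname{tr}B_{ij}(M^{-1}-K^{-1})B_{ij}^T,\qquad\tau_{ij}=c_{ij}\operatorname{tr}C_i^TL^{-1}C_i,\qquad\sigma=q+\beta^{-2}\tau,$$

and the *target weights*

$$S_{i1}=\sigma_{i1}+\beta\sigma_{i2}+1/m,\qquad S_{i2}=\sigma_{i2}+\beta\sigma_{i1}+\beta/m. \tag{3.3}$$

Let $g=\ln(S/w)$. A state is *balanced* if

$$\|g\|_\infty\le\beta\quad\text{and}\quad\alpha\|\ln(a/z)\|_\infty\le1.$$

It is *well balanced* if these inequalities hold with their right sides halved. It is *centered* if $x$ is the center for $t$.

With $w_i=w_{i1}+w_{i2}$, we measure an array $v$ by

$$|v|_i^2=\frac{w_{i1}v_{i1}^2+w_{i2}v_{i2}^2}{w_i},\qquad\|v\|_w^2=\sum_{i,j}w_{ij}v_{ij}^2,\qquad\|v\|_*=\max\Big\{\max_i|v|_i,\ \beta^{-3}\|v\|_w\Big\}.$$

For $h\in\mathbb R^n$, let $\nu_i(h)^2=h^TA_iH_iA_i^Th/t_i$ and $\|h\|_x^2=h^T\nabla^2f_t(x)h/\mu$. Since $t_i\ge\mu w_i$, we have $\|\nu(h)\|_w\le\|h\|_x$.

**Lemma 3.3.** *At a balanced state the following hold.*

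(i) *$w_{ij}=\Omega(\beta w_i)$, $w_i=\Omega(1/m)$, and $\sum w_i=O(\beta^{-2}N)$. Consequently,*

$$\|v\|_\infty=O(\beta^{-1/2})\|v\|_*,\qquad\|v\|_*=O(\beta^{-4}\sqrt N)\|v\|_\infty. \tag{3.4}$$

(ii) *$c_{ij}\|A_i^TK^{-1}A_i\|\le2\tau_{ij}=O(\beta^2w_{ij})$ and $\|B_iM^{-1}B_i^T\|=O(w_i)$.*

(iii) *$\nu_i(h)=O(\beta^{-2})\|h\|_x$ for all $i$ and $h$.*

*Proof.* By (3.3), $\beta\le S_{i1}/S_{i2}\le1/\beta$ and $S_{i1}\ge1/m$. This proves the first two claims of (i). The arrays $c$ and $a$ agree up to an absolute factor, so

$$\Omega(\beta s_i/\rho_i)\le c_{i1}\le O(s_i/\rho_i),\qquad c_{i2}s_i=O(\beta^2)c_{i1}. \tag{3.5}$$

In particular, $c_{i1}+c_{i2}\le2(c_{i1}+c_{i2}\|y_i\|^2)$. Now (2.2) and $\tau\le\beta^2S$ give the first claim of (ii). Since $\sum\tau_{ij}=N$,

$$\sum_{i,j}q_{ij}=\operatorname{tr}(I-K^{-1}M)=\sum_i\gamma_i^TK^{-1}\gamma_i\le2\sum_i\tau_{i2}\|y_i\|^2\le2N. \tag{3.6}$$

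This completes (i). Next,

$$\|B_iM^{-1}B_i^T\|\le q_{i1}+q_{i2}+\|B_iK^{-1}B_i^T\|\le\sum_j(q_{ij}+2\tau_{ij})=O(w_i).$$

Finally, (3.1) and (3.5) give $\Omega(\beta^3)H_i\preceq c_{i1}I+c_{i2}J(y_i)^TJ(y_i)\preceq O(1)H_i$. Therefore

$$t_i\nu_i(h)^2=O(\beta^{-3})\|B_ih\|^2=O(\beta^{-3}w_i)\,h^TMh=O(\beta^{-3}\mu w_i)\|h\|_x^2,$$

which implies (iii). ∎

In the next estimate it is essential that the leading constant is $1+O(\beta)$.

**Lemma 3.4.** *Along a smooth curve of states, let $F=\dot c/c$. At each balanced state of the curve,*

$$\|\dot S/S\|_*\le(1+O(\beta))\|F\|_*+O(\beta)\|\vartheta\|_*.$$

*Proof.* We identify an array $v$ with the diagonal matrix that multiplies row block $(i,j)$ by $v_{ij}$. Then $\dot B=\frac12XB$ with $X=F+\Theta$. Here $\Theta$ maps block $(i,1)$ to block $(i,2)$ by $2\sqrt{c_{i2}/c_{i1}}\,J(\dot y_i)$ and is zero elsewhere. By (3.5), its $i$th block has norm $O(\beta)\vartheta_i$.

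Let $\bar X=(X+X^T)/2$, $P=BM^{-1}B^T$, $R=BK^{-1}B^T$, and $Q=P-R$. Then $P$ is an orthogonal projection and $0\preceq R\preceq P$. Since $\dot M=B^T\bar XB$,

$$\dot Q=\tfrac12(XQ+QX^T)-(P\bar XP-R\bar XR)+BK^{-1}(\dot\Gamma\Gamma^T+\Gamma\dot\Gamma^T)K^{-1}B^T.$$

The middle term factors as

$$P\bar XP-R\bar XR=\tfrac12\big((P+R)\bar XQ+Q\bar X(P+R)\big).$$

Similarly, stack the blocks $\sqrt{c_{ij}}C_i^T$ into $\tilde B$. The orthogonal projection $\tilde P=\tilde BL^{-1}\tilde B^T$ has derivative $\frac12(F\tilde P+\tilde PF)-\tilde PF\tilde P$. The diagonal blocks of $Q$ and $\tilde P$ have traces $q_{ij}$ and $\tau_{ij}$.

Form the direct sums

$$U=Q^{1/2}\oplus\beta^{-1}\tilde P,\qquad T=(P+R)\oplus\tilde P.$$

Let arrays act on both summands, and extend $\Theta$ by zero. The formulas above show that, for every array $v$,

$$\langle v,\dot\sigma\rangle=\langle vU,(X-T\bar X)U\rangle+2\langle vBK^{-1}\Gamma,\ BK^{-1}\dot\Gamma\rangle. \tag{3.7}$$

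We estimate the factors in (3.7). Write $\|v\|_\sigma^2=\sum\sigma_{ij}v_{ij}^2$. Then $\|vU\|_{\rm F}=\|v\|_\sigma\le(1+O(\beta))\|v\|_w$.

The matrix $G=K^{-1/2}\Gamma\Gamma^TK^{-1/2}$ satisfies $0\preceq G\prec I$, so $G\preceq(I-G)^{-1}-I$. Equivalently, $K^{-1}\Gamma\Gamma^TK^{-1}\preceq M^{-1}-K^{-1}$. Hence

$$\|vBK^{-1}\Gamma\|_{\rm F}\le\|v\|_\sigma.$$

Since $\dot\gamma_i=\sqrt{c_{i2}}A_i(\frac12F_{i2}y_i+\dot y_i)$ and $\|\dot y_i\|\le\vartheta_i$, Lemma 3.3(ii) gives

$$\|K^{-1/2}\dot\Gamma\|_{\rm F}=O(\beta)(\|F\|_w+\|\vartheta\|_w).$$

Also $\|\Theta U\|_{\rm F}$ and $\|\Theta^TU\|_{\rm F}$ are $O(\beta)\|\vartheta\|_w$, and $\|BK^{-1/2}\|\le1$. Finally, $0\preceq T\preceq2I$, so $\|I-T\|\le1$. Thus (3.7) yields

$$|\langle v,\dot\sigma\rangle|\le\|v\|_\sigma\big[(1+O(\beta))\|F\|_w+O(\beta)\|\vartheta\|_w\big]. \tag{3.8}$$

Now suppose that $v$ vanishes outside row $i$. In both inner products of (3.7) we may multiply the second factor by the coordinate projection $E_i$ onto the blocks with first index $i$. By Lemma 3.3(ii),

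$$\|E_iT\|^2\le2\|E_iTE_i\|=O(w_i),\qquad\|E_iBK^{-1/2}\|^2=O(w_i).$$

Estimating $E_iXU$ and $E_iT\bar XU$ separately gives

$$|\langle v,\dot\sigma\rangle|\le\|v\|_\sigma\sqrt{w_i}\,\big[(1+O(\beta))|F|_i+O(\beta)\vartheta_i+O(\|F\|_w+\|\vartheta\|_w)\big]. \tag{3.9}$$

The last term in brackets is $O(\beta^3)(\|F\|_*+\|\vartheta\|_*)$.

It remains to pass from $\sigma$ to $S$. For any array $v$ we have $\langle v,\dot S\rangle=\langle v',\dot\sigma\rangle$, where $v'_{i1}=v_{i1}+\beta v_{i2}$ and $v'_{i2}=v_{i2}+\beta v_{i1}$. By the Cauchy–Schwarz inequality,

$$\|v'\|_\sigma^2\le(1+\beta)\sum S_{ij}v_{ij}^2\le(1+O(\beta))\|v\|_w^2.$$

Take $v=\dot S/S$, or its restriction to row $i$. In both cases $\langle v,\dot S\rangle\ge e^{-\beta}\|v\|_w^2$. Applying (3.8) and (3.9) to $v'$ bounds $\|\dot S/S\|_w$ and $|\dot S/S|_i$ as required. ∎

We can now show that, on centered states, the target weights depend contractively on the weights.

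**Proposition 3.5.** *Along a smooth curve of centered states, let $u$ be the derivative of $\ln(\mu w)$. At each balanced state of the curve,*

$$\|\dot x\|_x=O(\beta^3)\|u\|_*,\qquad\|\nu\|_*+\|\bar u\|_*=O(\|u\|_*),\qquad\|\dot a/a\|_*\le(1+O(\beta))\|u\|_*,$$

*and*

$$\|\dot S/S\|_*\le(1-\alpha+O(\beta))\|u\|_*+2\alpha\|\dot z/z\|_*. \tag{3.10}$$

*Proof.* We have $\bar u_i=(2w_{i1}u_{i1}+w_{i2}u_{i2})/(2w_{i1}+w_{i2})$, so $t_i\bar u_i^2\le2\mu w_i|u|_i^2$. Proposition 3.2(i) gives $\|\nu\|_w\le\|\dot x\|_x\le\sqrt2\|u\|_w$. Lemma 3.3(iii) then gives $\nu_i=O(\beta)\|u\|_*$. This proves the first two claims, and Proposition 3.1(i) yields $\|\vartheta\|_*=O(\|u\|_*)$.

Row $i$ of $\dot a/a$ is $(u_{i1}-2\xi_i,\,-\xi_i)$. For every real $\xi$, expansion shows that

$$w_{i1}(u_{i1}-2\xi)^2+w_{i2}\xi^2=w_i|u|_i^2-w_{i2}(u_{i2}-\xi)^2-\frac{2t_i}\mu\,\xi(\bar u_i-\xi). \tag{3.11}$$

This identity is the reason for the ratio $2:1$ in (3.2).

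First put $\xi=\xi_i$ and sum over $i$. By Proposition 3.2(i), $\|\dot a/a\|_w\le\|u\|_w$.

Next put $\xi=s_i\bar u_i/(2-s_i)$, for which $\xi(\bar u_i-\xi)\ge0$. Together with Proposition 3.1(ii), this gives $|\dot a/a|_i\le|u|_i+4\nu_i$. The third claim follows.

Since $F=(1-\alpha)\dot a/a+\alpha\dot z/z$, Lemma 3.4 gives (3.10). ∎

## 4. A smoothing Newton method

The Newton step for $f_t$ at $x$ and the associated dual vector are

$$\Delta x=\nabla^2f_t(x)^{-1}Ay,\qquad x^+=x+\Delta x,\qquad y_i^+=y_i-H_iA_i^T\Delta x. \tag{4.1}$$

**Lemma 4.1.** *Let $(\bar x,w,\mu,z)$ be centered and well balanced, and let $\kappa=\|x-\bar x\|_{\bar x}\le\beta^6$. Then*

(i) *replacing $\bar x$ by $x$ changes each entry of $\ln\rho$, $\ln a$, and $\ln S$ by $O(\beta^{-4}\kappa)$;*

(ii) *$\|x^+-\bar x\|_{\bar x}=O(\beta^{-2}\kappa^2)$;*

(iii) *$y^+\in Y$ and $f(x)-b^Ty^+\le\sum t_i$.*

*Proof.* Traverse the segment from $\bar x$ to $x$ at constant velocity in unit time, with $w,\mu,z$ fixed. Initially $\nu_i=O(\beta^{-2}\kappa)$ by Lemma 3.3(iii). By Proposition 3.1(iv), the derivative of $\nu_i^2$ is $O(\nu_i^3)$. So $\nu_i=O(\beta^{-2}\kappa)$ on the whole segment, and each $H_i$ varies by a factor $1+O(\beta^{-2}\kappa)$ in the semidefinite order. Part (ii) follows from

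$$x^+-\bar x=\nabla^2f_t(x)^{-1}\int_0^1\big[\nabla^2f_t(x)-\nabla^2f_t(\bar x+\lambda(x-\bar x))\big](x-\bar x)\,d\lambda.$$

On the segment, $|\xi_i|\le2\nu_i$, $|\dot a_{ij}/a_{ij}|\le4\nu_i$, $\vartheta_i\le\nu_i$, and $\|\nu\|_*=O(\beta^{-3}\kappa)$. As long as the state is balanced, Lemma 3.4 and (3.4) give $\|\dot S/S\|_\infty=O(\beta^{-4}\kappa)=O(\beta^2)$. The state starts well balanced, so it stays balanced. This proves (i).

For (iii), $Ay^+=0$ by (4.1). Put $\delta_i=y_i^+-y_i$. By (ii), $\|\Delta x\|_{\bar x}\le2\kappa$, so $\nu_i(\Delta x)=O(\beta^4)$. By (3.1),

$$\|\delta_i\|^2/s_i+2(y_i^T\delta_i)^2/s_i^2=\nu_i(\Delta x)^2\le1/16.$$

Hence $\|y_i^+\|^2\le1-s_i+s_i/2+s_i/16<1$. Moreover,

$$\|r_i\|-r_i^Ty_i^+=\rho_i\big(\|y_i\|-\|y_i\|^2-y_i^T\delta_i\big)\le t_i/2+t_i/4.$$

Now apply (2.1). ∎

An *estimate* of a positive vector or array is one whose entrywise logarithm is in error by at most $\beta^3$. The exact value is an estimate, so the following algorithm can be run deterministically. For its initialization we use a Lewis weight iteration in the manner of Cohen and Peng [6]:

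$$\Psi_i(\omega)=\Big(\beta^{-2}\operatorname{tr}C_i^T\Big(\sum_l\omega_l^{-1}C_lC_l^T\Big)^{-1}C_i+\frac{\omega_i}m\Big)^{1/2}.$$

**Algorithm 4.1.**

*Step 0.* Choose any $x^0$. Starting from $\omega=(1,\dots,1)$, replace $\omega$ by an estimate of $\Psi(\omega)$ a total of $\lceil4\log_2(1/\beta)\rceil$ times. Set $(w_{i1}^0,w_{i2}^0)=(\omega_i,\beta\omega_i)$ and $\mu^0=m^2N\beta^{-17}f(x^0)$. Set $z^0=a^0$, where $a^k$ denotes the array $a$ at $(x^k,w^k,\mu^k)$. Set $k=0$.

*Step 1.* Compute an estimate $\tilde S$ of $S$ at $(x^k,w^k,\mu^k,z^k)$. Put $\psi=\sinh(\beta^{-2}\ln(\tilde S/w^k))$. Let $v^k$ maximize $\langle\psi,v\rangle$ subject to $\|v\|_*\le\beta^4$, with the norm taken at $w^k$.

*Step 2.* Set $w^{k+1}=w^k\exp(v^k)$, $\mu^{k+1}=e^{-\eta}\mu^k$, and $z^{k+1}=(z^k)^{1-\eta}(a^k)^\eta$.

*Step 3.* Apply (4.1) at $x^k$ with the new parameters $t^{k+1}$. Set $x^{k+1}=x^+$ and $\hat y^k=y^+$. Increase $k$ by one and return to Step 1.

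*Remark.* The optimality conditions in Step 1 give $v_{ij}=\min\{\lambda,\ \beta^4/|\psi/w|_i\}\,\psi_{ij}/w_{ij}$, with zero rows where $\psi$ has zero rows. Here $\lambda\in(0,\infty]$ is the largest value for which $\|v\|_w\le\beta^7$, and it can be found by sorting. With exact $S$, an iteration inverts the three $n\times n$ matrices $M$, $K$, $\nabla^2f_t$ and the $N\times N$ matrix $L$.

Let $\bar x^k$ be the center for $t^k$. Let $\bar g^k$ and $\bar a^k$ be the values of $g$ and $a$ at $(\bar x^k,w^k,\mu^k,z^k)$. Put $\Phi(g)=\sum_{i,j}\cosh(\beta^{-2}g_{ij})$.

**Proposition 4.2.** *For every $k$, the state $(\bar x^k,w^k,\mu^k,z^k)$ is well balanced and*

$$\Phi(\bar g^k)\le mN\beta^{-5},\qquad\|x^k-\bar x^k\|_{\bar x^k}\le\beta^8. \tag{4.2}$$

*Moreover, $\|x^k-\bar x^{k+1}\|_{\bar x^{k+1}}=O(\beta^7)$.*

*Proof. The case $k=0$.* The map $\Psi$ is order preserving and homogeneous of degree $1/2$. It is therefore a contraction with factor $1/2$ for the distance $\|\ln(\omega/\omega')\|_\infty$. The residual $\|\ln(\Psi(\omega)/\omega)\|_\infty$ is initially at most $1/\beta$, so it is $O(\beta^3)$ after Step 0. Thus

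$$\omega_i=(1+O(\beta^3))(\beta^{-2}\pi_i+1/m),\qquad\pi_i=\omega_i^{-1}\operatorname{tr}C_i^T\Big(\sum_l\omega_l^{-1}C_lC_l^T\Big)^{-1}C_i.$$

In particular, $t_i\ge\mu^0/m$. At the center, $Ay=0$ gives

$$\sum\rho_i\|y_i\|^2=\sum r_i(\bar x^0)^Ty_i=\sum r_i(x^0)^Ty_i\le f(x^0).$$

Since $\rho_i\ge t_i$, we get $\|y_i\|^2\le\beta^{17}/(mN)$ there. The same bound holds at $x^0$, where $\|y_i\|\le f(x^0)/t_i$. At both points, therefore, $\rho_i=(1+O(\beta^{17}))t_i$.

It follows that at the center, row $i$ of each of $a,z,c$ equals $t_i^{-1}(1/(2+\beta),\,\beta^3)$ up to factors $1+O(\beta^{17})$. Hence $\tau_{i1}=(1+O(\beta^3))\pi_i$ and $\tau_{i2}=O(\beta^3)\pi_i$. Since $c_{i2}\le c_{i1}$, the derivation of (3.6) applies and gives $\sum q_{ij}\le2\beta^{17}/m$. By (3.3), $\|\bar g^0\|_\infty=O(\beta^2)$. So the state is well balanced and $\Phi(\bar g^0)=O(m)$.

Finally, $H_i\preceq I/\rho_i$ and $\|r_i(x^0)\|\le\rho_i$ at the center, so

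$$\|x^0-\bar x^0\|_{\bar x^0}^2\le\frac2{\mu^0}\sum_i\frac{\|r_i(x^0)\|^2+\|r_i(\bar x^0)\|^2}{\rho_i}\le\frac{4f(x^0)}{\mu^0}\le\beta^{16}.$$

Now assume that the centered states with indices $0,\dots,k$ are well balanced and satisfy (4.2).

*The running mean.* Proposition 3.2(ii), applied in both directions, and Lemma 3.3(i) give

$$\|\ln(\bar a^k/\bar a^j)\|_\infty=O\big(\ln(mN/\beta)+\eta(k-j)\big),\qquad j\le k.$$

By Lemma 4.1(i), $\|\ln(a^j/\bar a^j)\|_\infty=O(\beta^4)$. Furthermore,

$$\ln z^k=(1-\eta)^k\ln a^0+\sum_{j<k}\eta(1-\eta)^{k-1-j}\ln a^j.$$

In this convex combination the mean of $k-j$ is at most $1/\eta$. Therefore

$$\alpha\|\ln(\bar a^k/z^k)\|_\infty=O(\alpha\ln(mN/\beta))\le\tfrac14,\qquad\alpha\|\ln(z^{k+1}/z^k)\|_\infty\le\eta.$$

Also (4.2) gives $\|\bar g^k\|_\infty\le\beta^2\ln(2mN\beta^{-5})\le\beta/4$.

*The motion of the center.* Interpolate $\ln w$, $\ln\mu$, and $\ln z$ linearly from index $k$ to index $k+1$ in unit time, keeping the state centered. By (3.4), $\|v^k\|_\infty=O(\beta^3)$. So the norms $\|\cdot\|_*$ along this arc agree up to factors $1+O(\beta^3)$, and we use the one at $w^k$. We have $u=v^k-\eta\mathbf1$, and (3.4) gives

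$$\|\eta\mathbf1\|_*+\alpha\|\dot z/z\|_*=O(\beta^{-4}\sqrt N\,\eta)=O(\beta^5).$$

As long as the state is balanced, Proposition 3.5 yields $\|\dot a/a\|_*=O(\beta^4)$ and

$$\|\dot S/S\|_*\le(1-\alpha+O(\beta))\beta^4\le(1-\alpha/2)\beta^4. \tag{4.3}$$

Thus the entries of $g$ and $\alpha\ln(a/z)$ move at speed $O(\beta^3)$. They start within a quarter of their allowed bounds, so the whole arc is well balanced.

Proposition 3.5 also gives $\|\dot x\|_x=O(\beta^7)$ and $\nu_i+|\bar u_i|=O(\beta^4)$. By Proposition 3.1(iv), the norms $\|\cdot\|_x$ along the arc agree within a factor $2$. Hence $\|x^k-\bar x^{k+1}\|_{\bar x^{k+1}}=O(\beta^7)$. By Lemma 4.1(ii), the Newton step reduces this distance to $O(\beta^{12})\le\beta^8$.

*The potential.* This part adapts the argument of [10]. By (4.3),

$$\bar g^{k+1}=\bar g^k-v^k+\Delta,\qquad\|\Delta\|_*\le(1-\alpha/2)\beta^4.$$

By Lemma 4.1(i), every $g'$ on the segment from $\bar g^k$ to $\bar g^{k+1}$ is entrywise within $O(\beta^3)$ of $\ln(\tilde S/w^k)$. So $\psi'=\sinh(\beta^{-2}g')$ satisfies $|\psi'-\psi|\le O(\beta)(|\psi|+1)$ entrywise.

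Let $\|\cdot\|^\circ$ be the dual norm of $\|\cdot\|_*$. It is monotone in the moduli of the entries, and $\langle\psi,v^k\rangle=\beta^4\|\psi\|^\circ$. By the mean value theorem, for some such $g'$,

$$\beta^2\big(\Phi(\bar g^{k+1})-\Phi(\bar g^k)\big)=\langle\psi',\Delta-v^k\rangle\le\beta^4\Big[-\frac\alpha2\|\psi\|^\circ+O(\beta)\big(\|\psi\|^\circ+\|\mathbf1\|^\circ\big)\Big].$$

If $\|\psi\|^\circ\ge\|\mathbf1\|^\circ$, then $\Phi$ does not increase. Otherwise (3.4) gives $\|\psi\|_1=O(m\sqrt N\beta^{-9/2})$, and then $\Phi(\bar g^{k+1})=O(\|\psi\|_1+m)\le mN\beta^{-5}$. This completes the induction. ∎

We now fix $\theta$ and absorb it into the absolute constants.

**Theorem 4.3.** *Suppose that $A$ has rank $n$, that $f^*>0$, and that a majorant of order $N$ is given. Let $\ell=\ln(3mN)$ and $0<\varepsilon,\delta<1$.*

(i) *From any $x^0$, Algorithm 4.1 produces $\hat y^k\in Y$ with*

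$$f(x^k)-f^*\le f(x^k)-b^T\hat y^k=O(N\ell^2\mu^k)=O(m^2N^2\ell^{19})\,e^{-\eta k}f(x^0).$$

(ii) *If $x^0$ minimizes $\sum\|r_i(x)\|^2$, then $f(x^k)-b^T\hat y^k\le\varepsilon f^*$ for all $k\ge k_\varepsilon$, where*

$$k_\varepsilon=O\big(\sqrt N\,\ell^9\ln(3mN/\varepsilon)\big).$$

(iii) *With random estimates, the accuracy in (ii) is reached at iteration $k_\varepsilon$ with probability at least $1-\delta$, using $O(k_\varepsilon\ell^6\ln(3mk_\varepsilon/\delta))$ linear solves with one right-hand side each. Their matrices have the form $\sum A_iD_iA_i^T$ with $D_i\succ0$, or $\sum c_iC_iC_i^T$ with $c_i>0$.*

*Proof.* By Proposition 4.2 and Lemma 4.1(iii), $\hat y^k\in Y$ and the gap is at most $\sum t_i^{k+1}$. Lemma 3.3(i) bounds this sum by $O(\beta^{-2}N\mu^k)$, which proves (i). The least squares solution satisfies $f(x^0)\le\sqrt m\,f^*$, which gives (ii).

For (iii) we use random sketches, as in [17]. Let $\zeta_1,\zeta_2,\zeta_3$ be independent standard Gaussian vectors, and put

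$$h=M^{-1}B^T\zeta_1-K^{-1}(B^T\zeta_1+\Gamma\zeta_2),\qquad\tilde h=L^{-1}\tilde B^T\zeta_3.$$

Their covariances are $M^{-1}-2K^{-1}+K^{-1}=M^{-1}-K^{-1}$ and $L^{-1}$. Hence $q_{ij}=\mathbb E\|B_{ij}h\|^2$ and $\tau_{ij}=c_{ij}\mathbb E\|C_i^T\tilde h\|^2$. The traces in $\Psi$ are treated in the same way.

Each of these squared norms is a nonnegative combination of independent $\chi_1^2$ variables. By [9, Lemma 1], the mean of $p$ independent samples has relative error above $2\sqrt{\lambda/p}+2\lambda/p$ with probability at most $2e^{-\lambda}$. Use $p=O(\beta^{-6}\ln(3mk_\varepsilon/\delta))$ fresh samples at each evaluation and take a union bound. ∎

We turn to local convergence. We combine the projection idea of [4, 13] with the regularized Newton step of Li, Fukushima, Qi, and Yamashita [11].

Let $f_Z$ be the restriction of $f$ to $\mathcal A_Z$, and let $x'$ be the orthogonal projection of $x$ onto $\mathcal A_Z$. Define

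$$\mathcal N_Z(x)=x'-\big(\nabla^2f_Z(x')+\|\nabla f_Z(x')\|I\big)^{-1}\nabla f_Z(x'),$$

with $\mathcal N_Z(x)=x'$ if the gradient vanishes. The map is undefined if $\mathcal A_Z=\emptyset$ or if $r_i(x')=0$ for some $i\notin Z$. In the rest of this section, constants may depend on the instance.

**Lemma 4.4.** *Let $x^*\in X_Z^*$ with $r_i(x^*)\ne0$ for all $i\notin Z$. For $u^0$ sufficiently close to $x^*$, the iterates $u^{j+1}=\mathcal N_Z(u^j)$ are defined and converge Q-quadratically to a point of $X_Z^*$. With $e_j=\operatorname{dist}(u^j,X_Z^*)$, they satisfy, uniformly in $u^0$,*

$$\|u^{j+1}-u^j\|=O(e_j),\qquad e_{j+1}=O(e_j^2)\le e_j/2,\qquad f(u^{j+1})-f^*=O(e_{j+1}^2).$$

*Proof.* The projection moves $u^j$ by at most $e_j$ and does not increase its distance to $X_Z^*$. So consider $x\in\mathcal A_Z$ near $x^*$, at distance $\kappa>0$ from its nearest point $\tilde x\in X_Z^*$.

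Near $x^*$, the function $f_Z$ is smooth. Convexity and Lemma 2.1 show that $\|\nabla f_Z(x)\|$ lies between two positive multiples of $\kappa$. Since $\nabla f_Z(x)=\nabla^2f_Z(x)(x-\tilde x)+O(\kappa^2)$, the step $h=\mathcal N_Z(x)-x$ satisfies

$$\|h\|\le\kappa+O(\kappa^2)/\|\nabla f_Z(x)\|=O(\kappa).$$

The new gradient is $-\|\nabla f_Z(x)\|h+O(\|h\|^2)=O(\kappa^2)$, so the new distance is $O(\kappa^2)$. The bound on $f$ follows from Taylor's formula.

The steps from index $j$ onward have total length $O(e_j)$. Hence the iterates stay near $x^*$ and converge to some $u^\infty\in X_Z^*$. Finally, $\|u^{j+1}-u^\infty\|=O(e_{j+1})=O(\|u^j-u^\infty\|^2)$. ∎

We run a second sequence $\hat x^k$ alongside Algorithm 4.1. A *restart at $k$* sets

$$\hat x^k=x^k,\qquad\varrho=(\mu^k)^{1/3},\qquad Z=\{i:\|r_i(x^k)\|<\varrho\}.$$

We restart at $0$. Once $x^{k+1}$ is known, we accept $\hat x^{k+1}=\mathcal N_Z(\hat x^k)$ if this point is defined and

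$$f(\hat x^{k+1})\le f(x^{k+1})+\mu^{k+1},\qquad\|r_i(\hat x^{k+1})\|\ge\varrho\quad\text{for all }i\notin Z. \tag{4.4}$$

Otherwise we restart at $k+1$. This adds one projection and one Newton system on $\mathcal A_Z$ to each iteration.

**Theorem 4.5.** *Under the assumptions of Theorem 4.3, the bounds in its parts (i) and (ii) also hold for $\hat x^k$. The whole sequence $\hat x^k$ converges Q-quadratically to a solution of (1.1).*

*Proof.* The first claim follows from $f(\hat x^k)\le f(x^k)+\mu^k$.

Let $Z^*$ be the set of indices $i$ for which $r_i$ vanishes on all of $X^*$, so that $X_{Z^*}^*=X^*$. Theorem 4.3 and Lemma 2.1 give $\operatorname{dist}(x^k,X^*)=O(\sqrt{\mu^k})$. Hence $\|r_i(x^k)\|=O(\sqrt{\mu^k})$ for $i\in Z^*$.

For $i\notin Z^*$, choose $\tilde x\in X^*$ with $r_i(\tilde x)\ne0$. At the center $\bar x^k$, (2.1) and Lemma 4.1(iii) give

$$\|r_i(\tilde x)\|(1-\|y_i\|)\le f^*-b^Ty=O(\mu^k).$$

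Thus $s_i=O(\mu^k)$, and $\rho_i=t_i/s_i$ is bounded away from zero. By Lemma 4.1(i) and $\|r_i\|\ge\rho_i-t_i$, the same holds for $\|r_i(x^k)\|$ when $k$ is large. So every late restart selects $Z=Z^*$.

Suppose that there are infinitely many restarts. An accumulation point $x^*$ of the restart points satisfies the hypothesis of Lemma 4.4 for $Z^*$. Take a late restart $k$ with $x^k$ close to $x^*$. The iterates $u^j$ from $u^0=x^k$ stay close to $x^*$, and for $j\ge1$,

$$f(u^j)-f^*=O\big(4^{-j}(\mu^k)^2\big)\le\mu^{k+j}.$$

They all pass the tests (4.4), so no further restart occurs. This is a contradiction.

Thus $Z$ and $\varrho$ are eventually fixed. The sequence $\hat x^k$ is bounded, and $f(\hat x^k)\to f^*$. By (4.4), each of its accumulation points satisfies the hypothesis of Lemma 4.4 for this $Z$. That lemma completes the proof. ∎

## 5. Applications

**The EMFL problem.** We are given points $p_l\in\mathbb R^d$ and seek $x_1,\dots,x_N\in\mathbb R^d$ minimizing

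$$\sum_{j,l}\omega_{jl}\|x_j-p_l\|+\sum_{j<l}\upsilon_{jl}\|x_j-x_l\|. \tag{5.1}$$

The weights are nonnegative, and $m$ of them are positive. We assume that every new facility is joined to some given point by a chain of positive weights. This is the rank condition on $A$.

**Theorem 5.1.** *Under this assumption, relative accuracy $\varepsilon$ in (5.1) is certified deterministically after*

$$O\big(\sqrt N\,\ln^9(3m)\,\ln(3m/\varepsilon)\big)$$

*iterations of Algorithm 4.1 from the least squares point. The constant does not depend on $d$, the points, or the weights. The sequence $\hat x^k$ converges Q-quadratically to a solution, even if facilities coincide there or the solution is not unique.*

*Proof.* Each block has the form $A_i=C_i\otimes I_d$, where $C_i\in\mathbb R^N$ is a multiple of a unit coordinate vector or of a difference of two such vectors. Proposition 2.3(ii) gives a majorant of order $N\le m$. Apply Theorems 4.3 and 4.5. ∎

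For comparison, the leading factors in [18] and [12] are $\sqrt m$ and $\sqrt{Nd}/\varepsilon$. Proposition 2.3 also allows each distance to be measured in its own norm $\|V_i^T\cdot\|$, with $V_i$ of condition number at most $\chi$, and allows $m'$ arbitrary extra terms. The order then becomes $\lceil\chi^2\rceil N+m'$.

**The ESFL and SMT problems.** For the ESFL problem, $N=1$ and the number of iterations is polylogarithmic. We do not improve the running time of [5] in this case. For a full Steiner topology with $N$ Steiner points, $m=2N+1$, so the iteration bound does not improve on [18]. In both problems, Theorem 4.5 gives primal quadratic convergence without the hypotheses on vanishing terms in [15, section 5].

**Dense blocks.** Small majorants also exist without any product structure.

**Proposition 5.2.** *Let $1\le p\le m$. Suppose that $\|A_i\|\le\chi$ for all $i$ and that $\sum_{l\in\mathcal I}A_lA_l^T\succeq I$ whenever $|\mathcal I|=p$. Then there is a majorant of order $O((1+\chi^2)p\ln3m)$.*

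*Proof.* There are vectors $C_1,\dots,C_m$ in dimension $O(p\ln3m)$ such that the Gram matrix of any $p+1$ or fewer of them has its spectrum in $[1/2,3/2]$. Suitably scaled Gaussian vectors have this restricted isometry property with probability at least $1-m^{-16}$; see [2]. We work in their span.

Given $c$, relabel so that $c_1\ge\dots\ge c_m$, and put $\lambda=\sum_{1\le j\le m/p}c_{jp}$. Split the indices into consecutive groups of size $p$, the last possibly smaller. Then $\sum c_lA_lA_l^T\succeq\lambda I$. So the left side of (2.2) is at most

$$\min\{1/c_i,\ \chi^2/\lambda\}\le(1+3\chi^2)/(c_i+3\lambda).$$

Choose $h$ with $\|h\|^2\le2$, $C_i^Th=1$, and $C_l^Th=0$ for all $l\le p$ with $l\ne i$. The first group contributes at most $c_i$ to $\sum c_l(C_l^Th)^2$, and group $j+1$ contributes at most $3c_{jp}$. By the Cauchy–Schwarz inequality, the right side of (2.2) is at least $1/(c_i+3\lambda)$. Hence the matrices $C_i\otimes I_{\lceil1+3\chi^2\rceil}$ form a majorant. ∎

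**Theorem 5.3.** *Let $m\ge2$ and $d\le n\le md$, and let $A$ have independent standard Gaussian entries. With probability at least $1-3m^{-16}$ over $A$ and the choice of majorant, the following holds for every $b$ and $\varepsilon\in(0,1)$: from the least squares point, relative accuracy $\varepsilon$ is certified after $O(\sqrt{n/d}\,\ln^{10}(3m)\ln(3m/\varepsilon))$ iterations.*

*Proof.* By Theorem 4.3, it suffices to find a majorant of order $O((n/d)\ln3m)$. Put $p=\lceil16n/d\rceil$. If $p>m$ or $d<64\ln m$, Proposition 2.3(i) provides one.

Otherwise we use [7, Theorem II.13]. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\le n_2$, it states that each of the bounds

$$\sigma_{\max}\le\sqrt{n_2}+\sqrt{n_1}+\lambda,\qquad\sigma_{\min}\ge\sqrt{n_2}-\sqrt{n_1}-\lambda$$

on the singular values fails with probability at most $e^{-\lambda^2/2}$. Take $\lambda=\sqrt{pd}/4\ge\sqrt n$, so that $e^{-\lambda^2/2}\le m^{-2p}$.

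Outside an event of probability $(m+m^p)m^{-2p}\le2m^{-16}$, every $A_i$ has norm at most $3\lambda$, and any $p$ blocks together have smallest singular value at least $2\lambda$. Dividing $A$ by $2\lambda$ does not change (2.2). Apply Proposition 5.2 with $\chi=3/2$. ∎

## 6. Conclusions

We have given a smoothing Newton method whose global rate is governed by the order of a given majorant, and whose primal iterates can be made quadratically convergent without regularity assumptions. For multifacility location, the iteration bound grows as the square root of the number of new facilities, up to logarithms, in every dimension. The linear systems themselves still grow with the dimension.

The results are theoretical. We have not optimized the constants or the powers of the logarithm, and we report no numerical experiments. Multiplying (2.2) by $c_i$ and summing shows that

$$\sup_{c>0}\ \sum_ic_i\Big\|A_i^T\Big(\sum_lc_lA_lA_l^T\Big)^{-1}A_i\Big\|\le N.$$

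We do not know whether this supremum can replace $N$ in Theorem 4.3.
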